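# Well-Posed Pairwise Relaxations of $m$ Complementarity Constraints Need $3m-1$ Quadratic Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relaxation of Scholtes uses three inequalities for each complementarity pair, and that of Lin and Fukushima uses two. We determine the cost of this saving among pairwise schemes. These relax each of the $m$ pairs separately by polynomial inequalities of bounded degree, without auxiliary variables and independently of the problem data. A scheme is called well posed if its relaxed problems have a locally unique minimizer under the hypotheses of Scholtes' uniqueness theorem. We prove that the least number of inequalities of degree at most two in a well-posed pairwise scheme is exactly $3m-1$. If $s\ge2$ pairs are each relaxed by two quadratic inequalities, or by one inequality of any bounded degree, then some problem with a convex quadratic objective satisfies those hypotheses and yet has $2^{s-1}$ relaxed local minimizers converging to its solution. In particular, the Lin–Fukushima scheme is not well posed for $m\ge2$. If two pairs are each relaxed by two quadratic inequalities, a cubic objective also suffices to make relaxed local minimizers converge to a point that is not B-stationary.

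**Key Words.** complementarity constraints, relaxation scheme, lower bound, local uniqueness, strong second-order sufficient condition, B-stationarity.

**AMS subject classifications.** 90C30, 90C31, 90C33.

## 1 Introduction

A mathematical program with complementarity constraints can be written as

$$
\begin{array}{ll}\min & f(z)\\ \text{s.t.} & g(z)\le0,\quad h(z)=0,\\ & (G_i(z),H_i(z))\in\mathcal C,\quad i=1,\dots,m,\end{array}\tag{1.1}
$$

where $\mathcal C=\{(a,b):a\ge0,\ b\ge0,\ ab=0\}$ and all functions are of class $C^2$ on $R^n$. Because the usual constraint qualifications fail, one often replaces $\mathcal C$ by a slightly larger set. Scholtes [11] used

$$S_t=\{(a,b):\ a\ge0,\ b\ge0,\ ab\le t\}.\tag{1.2}$$

Besides results on the limits of stationary points, he proved a local uniqueness theorem [11, Theorem 4.1]. It concerns a B-stationary point at which the MPEC linear independence constraint qualification (MPEC-LICQ) and the strong second-order sufficient condition hold, and at which each nonbiactive pair has a nonzero multiplier. We call such a point a *regular solution*. Near it, the relaxed problem has exactly one stationary point for each small $t$. Upper level strict complementarity is not required. Ralph and Wright [9] obtained uniqueness under weaker hypotheses, and Lämmel and Shikhman [5] extended the theory to nondegenerate C-stationary points.

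Lin and Fukushima [7] lowered the number of inequalities from $3m$ to $2m$ by using

$$L_\varepsilon=\{(a,b):\ ab\le\varepsilon^2,\ (a+\varepsilon)(b+\varepsilon)\ge\varepsilon^2\}.\tag{1.3}$$

They recovered the convergence theorems of [11], added an eigenvalue criterion for B-stationarity, and concluded that the good properties of (1.2) carry over. Later work on (1.3) weakened the constraint qualification [2, 3] and treated inexact solutions [4]. We know of no earlier study of local uniqueness for (1.3), and of no lower bound on the number of constraints that this property requires.

We study this question for the following class of schemes. A *planar relaxation* is a family

$$K(\varepsilon)=\{w\in R^2:\ P_1(w;\varepsilon)\ge0,\dots,P_N(w;\varepsilon)\ge0\},\qquad \varepsilon>0,$$

with two properties:

- **(R1)** $\mathcal C\subseteq K(\varepsilon)$.
- **(R2)** If $\varepsilon_k\to0$, $w^k\in K(\varepsilon_k)$ and $w^k\to w$, then $w\in\mathcal C$.

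The $P_j$ are polynomials in $w=(a,b)$ of degree at most $D$, where $N$ and $D\ge2$ are fixed. Their coefficients may depend on $\varepsilon$ in any way. A *pairwise scheme* consists of planar relaxations $K_1,\dots,K_m$, possibly all different, chosen independently of $f,g,h,G,H$. Its relaxed problem is

$$
\begin{array}{ll}\min & f(z)\\ \text{s.t.} & g(z)\le0,\quad h(z)=0,\\ & (G_i(z),H_i(z))\in K_i(\varepsilon),\quad i=1,\dots,m.\end{array}\tag{1.4}
$$

The scheme is *well posed* if every regular solution of every problem (1.1) has a neighborhood containing exactly one local minimizer of (1.4) for all small $\varepsilon$. Throughout, "quadratic" means of degree at most two.

Section 2 identifies a geometric obstruction common to all planar relaxations with few inequalities. In Section 3 we deduce that a well-posed pairwise scheme needs $3m-1$ quadratic inequalities, and we construct one with exactly that many. We then show that the same obstruction produces limits that are not B-stationary. Finally, we show that the boundedness assumption in the eigenvalue criterion of [7] cannot be replaced by any fixed power rate.

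## 2 Some Results on Planar Relaxations

Call a planar relaxation *short* if it consists of one inequality, or of two quadratic inequalities. We begin with a normal form for the second kind. Let $V$ be the span of $1,a,b,a^2,b^2$, normed by the largest absolute value of a coefficient.

**Theorem 2.1** *Let $K$ be a planar relaxation with two quadratic inequalities, and let $\varepsilon_k\to0$. Along a subsequence,*

$$K(\varepsilon_k)=\{(a,b):\ ab+A_k(a,b)\ge0,\ -ab+B_k(a,b)\ge0\},\tag{2.1}$$

*where $A_k,B_k\in V$ are nonnegative on $\mathcal C$ and tend to zero. No planar relaxation consists of one quadratic inequality.*

**Proof:** Replace any identically zero polynomial by $1$. Scale both polynomials to have coefficient norm one, and pass to a subsequence along which they converge to nonzero polynomials $\bar P_1,\bar P_2$. These are nonnegative on $\mathcal C$ by (R1). By (R2), the open set where both are positive lies in $\mathcal C$, so it is empty.

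Hence one of the limits, say $\bar P_1$, vanishes at infinitely many points of the $a$-axis. Thus $\bar P_1=b\,l(a,b)$ with $l$ affine. Suppose that $\bar P_2$ does not vanish identically on this axis. Then $\bar P_2(a,0)>0$ for all but finitely many $a>0$, and $\bar P_1\le0$ near each such point. This forces $l(a,0)\equiv0$ and $\bar P_1=-cb^2$ with $c>0$, contrary to $\bar P_1(0,1)\ge0$.

So both limits vanish on the $a$-axis and, by symmetry, on the $b$-axis. They are therefore nonzero multiples of $ab$. Their signs are opposite, since they are nowhere both positive. Dividing each polynomial by the absolute value of its coefficient of $ab$ gives (2.1).

For the last assertion, append the inequality $1\ge0$ and note that its limit is not a multiple of $ab$. □

We measure how far $K(\varepsilon)$ extends beyond $\mathcal C$ by finitely many linear objectives. A *test* is a triple $(\bar w,X,\ell)$ of one of the following kinds.

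- *Corner tests:* $\bar w=0$, $X$ is the closed unit disk, and $\ell=a+2b$ or $\ell=2a+b$.
- *Arm tests:* $\bar w=(j,0)$, $X=\{j\}\times[-1,1]$ and $\ell=\pm b$, where $j\in\{1,\dots,D+1\}$; or the same with $a$ and $b$ interchanged.

The *gain* of a test is $-\min\{\ell(w):w\in K(\varepsilon)\cap X\}$, and $\Gamma(\varepsilon)$ denotes the largest gain. On $\mathcal C\cap X$, the function $\ell$ is nonnegative and vanishes only at $\bar w$. Hence $0\le\Gamma(\varepsilon)\to0$ as $\varepsilon\to0$, and

$$\varepsilon_k\to0,\quad w^k\in K(\varepsilon_k)\cap X,\quad \ell(w^k)\to0\quad\Longrightarrow\quad w^k\to\bar w.\tag{2.2}$$

The largest gain of $S_t$ is $t$, and the magnified set $t^{-1}S_t$ tends to the whole nonnegative quadrant. A short relaxation cannot behave in this way.

**Theorem 2.2** *Let $K$ be short, let $\varepsilon_k\to0$, and let $\Gamma(\varepsilon_k)\le d_k\to0$. Along a subsequence, $d_k>0$ and some fixed nonempty open subset of the positive quadrant is disjoint from every set $d_k^{-1}K(\varepsilon_k)$. In the case of two quadratic inequalities, we may also assume (2.1) and*

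$$\|A_k\|+\|B_k\|=O(d_k),\qquad B_k(0,0)=O(d_k^2).\tag{2.3}$$

**Proof:** By (R2), we may assume that $(-1,0)\notin K(\varepsilon_k)$ for all $k$.

*Two quadratic inequalities.* Use (2.1). Fix $j\in\{1,2,3\}$ and put $\beta=B_k(j,0)/(2j)$, so that $0\le\beta\to0$. For large $k$,

$$-j\beta+B_k(j,\beta)=(j+o(1))\beta\ge0,$$

$$j\beta+A_k(j,\beta)=A_k(j,0)+(j+o(1))\beta\ge0.$$

Thus $(j,\beta)\in K(\varepsilon_k)$. In the same way, $(j,-A_k(j,0)/(2j))\in K(\varepsilon_k)$. The arm tests show that $A_k(j,0)$ and $B_k(j,0)$ lie in $[0,6d_k]$, and the same holds at $(0,j)$.

An element of $V$ is determined by its values at these six points. Hence $\|A_k\|,\|B_k\|\le cd_k$ for a constant $c$. Moreover $d_k>0$, since $A_k=B_k=0$ would put $(-1,0)$ in $K(\varepsilon_k)$.

Let $\kappa=2c+1$ and consider $w=(-\kappa d_k,-\kappa d_k)$. Since $A_k(0,0)\ge0$, the first polynomial in (2.1) at $w$ is at least

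$$d_k^2\big(\kappa^2-2c\kappa-o(1)\big)>0.$$

But $w\notin K(\varepsilon_k)$, for otherwise a corner test would have gain at least $3\kappa d_k>d_k$. So the second inequality fails at $w$, which gives

$$0\le B_k(0,0)<\big(\kappa^2+2c\kappa+o(1)\big)d_k^2.$$

This proves (2.3). Consequently, there is a constant $c'$ such that

$$-ab+d_k^{-2}B_k(d_ka,d_kb)\le-ab+c'(1+|a|+|b|)+o(1)$$

uniformly on bounded sets. For a large fixed $r$ and all large $k$, the right-hand side is negative on a fixed neighborhood of $(r,r)$. This neighborhood is the required open set.

*One inequality.* The polynomial $P_1(a,0;\varepsilon_k)$ is negative at $a=-1$, so it has at most $D$ zeros. By (R1), it is positive at some $j\in\{1,\dots,D+1\}$. An arm test then has positive gain, so $d_k>0$.

Scale the polynomials $w\mapsto P_1(d_kw;\varepsilon_k)$ to have coefficient norm one, and pass to a nonzero limit $\bar P$. If $\bar P(w)>0$, then $d_kw\in K(\varepsilon_k)$ for large $k$. The corner tests therefore give

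$$\bar P(a,b)>0\quad\Longrightarrow\quad a+2b\ge-1\ \text{ and }\ 2a+b\ge-1.\tag{2.4}$$

Suppose that $\bar P\ge0$ on the positive quadrant. Its leading homogeneous part $P^\circ$ is then positive at some point $w$ of that quadrant.

If the degree of $P^\circ$ is even, then $\bar P(-\tau w)>0$ for large $\tau$, contrary to (2.4). If the degree is odd, choose $w'$ close to $(1,-1)$ with $P^\circ(w')\ne0$. Then $\bar P$ is positive far out on the ray through $w'$ or on the ray through $-w'$. This also contradicts (2.4), because $a+2b<0$ at $w'$ and $2a+b<0$ at $-w'$.

Hence $\bar P$ is negative on some closed disk in the positive quadrant. For large $k$, this disk is disjoint from $d_k^{-1}K(\varepsilon_k)$. □

**Remark:** The second half of the proof adapts the classical observation that a quadrant cannot be described by a single polynomial inequality. See [1] for the general theory of such descriptions.

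## 3 Uniqueness and Convergence Analysis

For $y=(\lambda,\mu,u,v)$, let

$$\mathcal L(z,y)=f(z)+\lambda^Tg(z)+\mu^Th(z)-u^TG(z)-v^TH(z).$$

A pair $i$ is *biactive* at $\bar z$ if $G_i(\bar z)=H_i(\bar z)=0$. A feasible point $\bar z$ of (1.1) is a *regular solution* if the following conditions hold.

1. The gradients of all $h_r$, and of those $g_l,G_i,H_i$ that vanish at $\bar z$, are linearly independent at $\bar z$ (MPEC-LICQ).
2. There is a $\bar y$ with $\nabla_z\mathcal L(\bar z,\bar y)=0$, $\bar\lambda\ge0$, $\bar\lambda^Tg(\bar z)=0$ and $\bar u_iG_i(\bar z)=\bar v_iH_i(\bar z)=0$ for all $i$, such that $\bar u_i,\bar v_i\ge0$ for all biactive $i$.
3. $(\bar u_i,\bar v_i)\ne0$ for every nonbiactive $i$.
4. $e^T\nabla_z^2\mathcal L(\bar z,\bar y)e>0$ for every $e\ne0$ orthogonal to the gradients of all $h_r$ and of those $g_l,G_i,H_i$ whose multipliers are nonzero.

Under the MPEC-LICQ, condition 2 is equivalent to B-stationarity; see [7, 11]. If its last requirement is weakened to "$\bar u_i,\bar v_i>0$ or $\bar u_i\bar v_i=0$", we obtain M-stationarity.

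In all our examples, $z=(w_1,\dots,w_m)\in R^{2m}$ and $(G_i(z),H_i(z))=w_i=(a_i,b_i)$. A test is *imposed on pair 1* by adding the equation $a_1=j$ or $b_1=j$ that defines its segment $X$. For a corner test, nothing is added.

**Theorem 3.1** *Suppose that $s\ge2$ of the planar relaxations in a pairwise scheme are short, and let $\varepsilon_k\to0$. There is a problem (1.1) with convex quadratic $f$ and affine constraint functions that has the following properties.*

*(i) It has a unique global minimizer $\bar z$, which is a regular solution.*

*(ii) Along a subsequence, problem (1.4) with $\varepsilon=\varepsilon_k$ has $2^{s-1}$ distinct local minimizers, all of which tend to $\bar z$.*

*In particular, the scheme is not well posed.*

**Proof:** Let $K_1,\dots,K_s$ be short, and let $d_k$ be the largest of their gains at $\varepsilon_k$. After passing to a subsequence and renumbering, $d_k$ is always attained by $K_1$ and one fixed test $(\bar w,X,\ell)$. Apply Theorem 2.2 to $K_2,\dots,K_s$ in turn, with this sequence $d_k$.

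A sequence of sets in $R^2$ that all contain the origin has a subsequence converging in the Painlevé–Kuratowski sense [10, Theorem 4.18]. We may therefore assume that

$$d_k^{-1}K_i(\varepsilon_k)\to K_i^\infty,\qquad i=2,\dots,s.$$

Each $K_i^\infty$ is closed and contains $\mathcal C$. By Theorem 2.2, it omits a point of the convex hull of $\mathcal C$, so it is not convex.

By the Bunt–Motzkin theorem [8], every nonconvex closed subset of $R^2$ has at least two nearest points to some point of the plane. Let $\omega_i'\ne\omega_i''$ be nearest points of $K_i^\infty$ to a point $c_i$, and let $\nu_i$ be a unit normal to the line through them. This line meets the circle about $c_i$ through $\omega_i'$ only in these two points. Hence the function

$$\|w-c_i\|^2+\big(\nu_i^T(w-\omega_i')\big)^2$$

has exactly the two minimizers $\omega_i',\omega_i''$ on $K_i^\infty$. Up to an additive constant, it equals $Q_i(w-e_i)$ for a positive definite quadratic form $Q_i$ and a vector $e_i$. Let $M_i$ be the minimum of $Q_i(w-e_i)$ on $K_i^\infty$.

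Impose the test on pair 1 and define

$$f(z)=\ell(w_1)+\sum_{i=2}^sQ_i\big(w_i+\ell(w_1)e_i\big)+\sum_{i>s}\|w_i\|^2.\tag{3.1}$$

This function is convex. On the feasible set of (1.1), it is nonnegative and vanishes only at $\bar z=(\bar w,0,\dots,0)$.

The active gradients at $\bar z$ are distinct coordinate vectors. The multipliers $(\bar u_1,\bar v_1)$ are the coefficients of $\ell$, and all other multipliers vanish. Thus conditions 1–3 hold. The directions in condition 4 have zero $w_1$-component, and the Hessian of $f$ is positive definite on them. This proves (i).

For each $i=2,\dots,s$, choose $\omega_i\in\{\omega_i',\omega_i''\}$. Let $\Omega_i$ be the closed disk about $\omega_i$ of radius $\|\omega_i'-\omega_i''\|/3$. Let $z^k$ minimize $f$ over the feasible points of (1.4) that satisfy

$$w_1\in X,\qquad w_i\in d_k\Omega_i\quad(i=2,\dots,s).\tag{3.2}$$

Such a minimizer exists for large $k$, and $w_i^k=0$ for $i>s$. Compare it with a feasible point at which $\ell(w_1)=-d_k$, $w_i/d_k\to\omega_i$ for $2\le i\le s$, and $w_i=0$ for $i>s$. We obtain

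$$-d_k\le\ell(w_1^k)\le f(z^k)\le-d_k+d_k^2\Big(\sum_{i=2}^sM_i+o(1)\Big).$$

It follows that $\ell(w_1^k)/d_k\to-1$ and

$$\sum_{i=2}^sQ_i\Big(\frac{w_i^k}{d_k}+\frac{\ell(w_1^k)}{d_k}e_i\Big)\le\sum_{i=2}^sM_i+o(1).$$

Every accumulation point of $w_i^k/d_k$ lies in $K_i^\infty\cap\Omega_i$. The last inequality therefore forces $w_i^k/d_k\to\omega_i$. Also, $w_1^k\to\bar w$ by (2.2).

For large $k$, the restrictions (3.2) thus hold at all feasible points of (1.4) near $z^k$. So $z^k$ is a local minimizer of (1.4), and $z^k\to\bar z$. The $2^{s-1}$ choices of $(\omega_2,\dots,\omega_s)$ give distinct points. □

**Example.** For the scheme (1.3) with $m\ge2$, the construction is explicit. Put $\ell=a_1+4b_1$ and

$$f(z)=\ell+\sum_{i=2}^m\Big[\big(a_i+\tfrac52\ell\big)^2+\big(b_i+\tfrac52\ell\big)^2\Big].$$

The origin is a regular solution, as above. On $L_\varepsilon$ we have $\ell\ge-\varepsilon$, with equality only at $w_1=(\varepsilon,-\varepsilon/2)$. The $i$th bracket equals $(a_i+b_i+\frac52\ell)^2+\frac{25}4\ell^2-2a_ib_i$, so

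$$f(z)\ge\ell+(m-1)\big(\tfrac{25}{4}\ell^2-2\varepsilon^2\big).$$

For $\varepsilon<2/(25(m-1))$, the right-hand side is strictly increasing in $\ell\ge-\varepsilon$. For every such $\varepsilon$, the relaxed problem therefore has exactly $2^{m-1}$ global minimizers:

$$w_1=(\varepsilon,-\varepsilon/2),\qquad w_i\in\{(2\varepsilon,\varepsilon/2),\ (\varepsilon/2,2\varepsilon)\}\quad(i\ge2).$$

Theorem 3.1 leaves room for one short relaxation. To show that one is admissible, we consider *mixed schemes*. Each pair has a parameter $\rho_i=\rho_i(\varepsilon)>0$ tending to zero, and it uses either $S_{\rho_i^2}$ for all $\varepsilon$ or $L_{\rho_i}$ for all $\varepsilon$. Put $\sigma_i=0$ in the first case and $\sigma_i=\rho_i$ in the second.

At a regular solution, partition the pairs into those with a positive multiplier, those with a negative multiplier, and those with $\bar u_i=\bar v_i=0$. Denote these sets by $\mathcal I_+$, $\mathcal I_-$ and $\mathcal I_0$, and let

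$$\eta(\varepsilon)=\sum_{i\in\mathcal I_+}\sigma_i^{2/3}+\sum_{i\in\mathcal I_-}\rho_i^2.$$

When all pairs use the same set $S_t$, the uniqueness assertion of the next theorem is the one proved in [11].

**Theorem 3.2** *Let $\bar z$ be a regular solution. Suppose that a mixed scheme satisfies $\eta=o(\rho_i)$ for every $i\in\mathcal I_0$. Then $\bar z$ has a neighborhood in which (1.4) has exactly one stationary point for all small $\varepsilon$. This point is also the only local minimizer there, and its distance from $\bar z$ is $O(\eta)$.*

**Proof:** The sets (1.2) and (1.3) are symmetric in $a$ and $b$. After interchanging some $G_i$ and $H_i$, we may assume that $\bar v_i\ne0$ for all $i\notin\mathcal I_0$. Let $J$ be the set of nonbiactive pairs, so that $G_i(\bar z)>0=H_i(\bar z)$ for $i\in J$. We write $a_i=G_i(z)$ and $b_i=H_i(z)$, and omit $i$ when one pair is under discussion.

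*Step 1: the stationarity conditions.* Let $E_0=R^2_+$ and, for $\sigma>0$,

$$E_\sigma=\{(a,b):\ a,b>-\sigma,\ (a+\sigma)(b+\sigma)\ge\sigma^2\}.$$

These sets are closed and convex, contain $0$, and lie in the half-plane $a+b\ge0$. Each pair is relaxed by $E_\sigma\cap\{ab\le\rho^2\}$. Indeed, on the other branch of the hyperbolic region in (1.3) we have $a,b<-\sigma$, and hence $ab>\rho^2$. Feasible points with $ab=\rho^2$ have positive coordinates and are interior to $E_\sigma$.

A feasible point $z$ is therefore stationary if and only if some $y$ satisfies $\nabla_z\mathcal L(z,y)=0$, $\lambda\ge0$, $\lambda^Tg(z)=0$ and, for each pair, one of the following:

- **(L)** $-(u,v)$ lies in the normal cone to $E_\sigma$ at $(a,b)$.
- **(U)** $ab=\rho^2$ and $(u,v)=-\gamma(b,a)$ with $\gamma>0$.

In both cases $ua+vb\le0$. If $v>0$, then (L) holds. If also $\sigma>0$, then $u>0$ and

$$a+\sigma=\sigma\sqrt{v/u},\qquad b+\sigma=\sigma\sqrt{u/v}.\tag{3.3}$$

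Now consider a sequence of stationary points $z\to\bar z$ with $\varepsilon\to0$; we suppress its index. For $i\in J$, either $u=v=0$ or

$$b=\chi(a),\quad u=-\chi'(a)v,\qquad \chi(a)=\begin{cases}-\sigma a/(a+\sigma),&v>0,\\ \rho^2/a,&v<0.\end{cases}\tag{3.4}$$

Near $G_i(\bar z)$, the function $\chi$ and its first two derivatives are uniformly $O(\sigma)$ in the first case and $O(\rho^2)$ in the second. Thus $u_i=o(1)v_i$ for $i\in J$, and the MPEC-LICQ gives $y\to\bar y$. In particular, (3.4) eventually holds with the case determined by the sign of $\bar v_i$.

*Step 2: a comparison principle.* Let $(z',y')$ be a second such sequence, or the constant sequence $(\bar z,\bar y)$. Let $\Delta$ denote differences between the two sequences, and suppose that $\delta=\|\Delta z\|>0$. We claim that the following cannot all hold:

- **(a)** For $i\in J$: $\Delta b_i=o(\delta)$ and $\Delta u_i=o(\delta+|\Delta v_i|)$.
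- **(b)** For $i\notin J$: $\Delta a_i=o(\delta)$ if $\bar u_i>0$, and $\Delta b_i=o(\delta)$ if $\bar v_i>0$.
- **(c)** For $i\notin J$: $\Delta u_i\Delta a_i+\Delta v_i\Delta b_i\le o(\delta^2)$.

Put $W=\nabla_z^2\mathcal L(\bar z,\bar y)$. Subtracting the two stationarity equations gives, with Jacobians evaluated at $\bar z$,

$$W\Delta z+\nabla g^T\Delta\lambda+\nabla h^T\Delta\mu-\nabla G^T\Delta u-\nabla H^T\Delta v=o(\delta+\|\Delta y\|).$$

Condition (a) and the MPEC-LICQ already imply

$$\Delta y=O(\delta).\tag{3.5}$$

Take the inner product with $\Delta z$, and use $\Delta h=0$ and $\Delta\lambda^T\Delta g\ge0$. By (a) and (c),

$$\Delta z^TW\Delta z\le\sum_{i=1}^m(\Delta u_i\Delta a_i+\Delta v_i\Delta b_i)+o(\delta^2)\le o(\delta^2).$$

Every $g_l$ with $\bar\lambda_l>0$ is eventually active in both sequences. Together with (a) and (b), this shows that any accumulation point of $\Delta z/\delta$ is a direction covered by condition 4. This is a contradiction, and the claim follows.

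*Step 3: the distance estimate.* Take $(z',y')=(\bar z,\bar y)$. If $\|z-\bar z\|$ is not $O(\eta)$, then $\delta>0$ and $\eta=o(\delta)$ along a subsequence. By (3.4), both $b_i$ and $u_i$ are $O(\eta)$ for $i\in J$. So (a) and (3.5) hold. For $i\in\mathcal I_0$, condition (b) is vacuous, and (c) follows from $ua+vb\le0$.

Consider a biactive pair in $\mathcal I_+$. If $\sigma=0$, then $b=0$ and $ua=0$, and also $a=0$ when $\bar u>0$. This gives (b) and (c).

If $\sigma>0$, then $\sigma=o(\delta^{3/2})$, and (3.3) gives $b=O(\sigma)=o(\delta)$. When $\bar u>0$, it also gives $a=o(\delta)$. When $\bar u=0$, we have $u=O(\delta)$ by (3.5), and so

$$ua\le\sigma\sqrt{uv}=O(\sigma\delta^{1/2})=o(\delta^2).$$

In either case (b) and (c) hold, contradicting Step 2. Hence $\|z-\bar z\|=O(\eta)$.

*Step 4: uniqueness.* If no neighborhood of $\bar z$ contains at most one stationary point for all small $\varepsilon$, there are sequences of distinct stationary points $z,z'\to\bar z$ for the same parameters $\varepsilon\to0$. For $i\in\mathcal I_0$, Step 3 gives $a_ib_i=O(\eta^2)=o(\rho_i^2)$, and likewise at $z'$. Thus every biactive pair satisfies (L) at both points. Monotonicity of the normal cone of $E_\sigma$ gives (c). Formula (3.4) gives (a), and hence (3.5).

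It remains to check (b) for biactive pairs in $\mathcal I_+$. If $\sigma=0$, the coordinates in question vanish at both points. If $\sigma>0$ and $\bar u>0$, then (3.3) gives $|\Delta a|+|\Delta b|=O(\sigma\|\Delta y\|)=o(\delta)$. If $\sigma>0$ and $\bar u=0$, it gives

$$\Delta b=-\frac{\sigma^2\,\Delta a}{(a+\sigma)(a'+\sigma)}=-\sqrt{\frac{uu'}{vv'}}\;\Delta a=o(\delta).$$

This again contradicts Step 2.

*Step 5: existence.* Replace the complementarity constraints by $H_i=0$ for $i\in J$ and by $G_i,H_i\ge0$ for $i\notin J$. Near $\bar z$, this enlarges the feasible set of (1.1). Conditions 2 and 4 imply the usual second-order sufficient condition for the resulting program. So $\bar z$ is a strict local minimizer of (1.1). By (R1) and (R2), the minimizers of (1.4) over a small closed ball about $\bar z$ tend to $\bar z$. For small $\varepsilon$, they are therefore local minimizers of (1.4).

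Finally, (1.4) satisfies the LICQ near $\bar z$ for small $\varepsilon$. To see this, write a vanishing combination of active gradients in terms of $\nabla g,\nabla h,\nabla G,\nabla H$. For $i\in J$, the coefficient of $\nabla G_i$ is $o(1)$ times that of $\nabla H_i$, so all coefficients vanish by the MPEC-LICQ. Within each pair, the active gradients in the $(a,b)$-plane are linearly independent. Hence the original combination is trivial. Every local minimizer near $\bar z$ is thus stationary, and the theorem follows. □

**Corollary 3.1** *The least total number of inequalities in a well-posed pairwise scheme with quadratic inequalities is $3m-1$.*

**Proof:** Each pair needs at least two inequalities by Theorem 2.1. At most one pair can have exactly two by Theorem 3.1. This gives the lower bound.

Conversely, relax the first pair by $L_\varepsilon$ and all other pairs by $S_t$ with $t=\varepsilon^{7/6}$. Then $\rho_1=\varepsilon$ and $\rho_i=\varepsilon^{7/12}$ for $i\ge2$. At every regular solution, $\eta=O(\varepsilon^{2/3})=o(\rho_i)$ for $i\ge2$. If $1\in\mathcal I_0$, the first pair does not contribute to $\eta$, so $\eta=O(\varepsilon^{7/6})=o(\rho_1)$. Theorem 3.2 applies in all cases. □

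**Corollary 3.2** *Let $m\ge2$, and suppose that all pairs use the same planar relaxation. The least number of inequalities per pair in a well-posed scheme is three for $D=2$ and two for every $D\ge3$.*

**Proof:** The lower bounds follow from Theorem 3.1. The scheme (1.2) is well posed by Theorem 3.2. Its set $S_t$ is also described by the two inequalities $a\ge0$ and $b(t-ab)\ge0$. □

For the Lin–Fukushima scheme, Theorem 3.2 has the following immediate consequence. The example after Theorem 3.1 shows that its hypothesis cannot be dropped.

**Corollary 3.3** *At a regular solution with $\mathcal I_0=\emptyset$ or $\mathcal I_+=\emptyset$, the scheme (1.3) has a locally unique stationary point for all small $\varepsilon$.*

The minimizers in Theorem 3.1 all converge to the correct point. We next show that (2.3) can also lead to a wrong limit. The closest earlier example that we know is [6, Example 1], for the feasible set of the Kanzow–Schwartz relaxation. There, too, the displacement of one pair holds another pair away from the corner.

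**Theorem 3.3** *Suppose that a pairwise scheme relaxes at least two pairs by two quadratic inequalities each, and let $\varepsilon_k\to0$. There is a problem (1.1) with cubic $f$ and affine constraint functions, and a feasible point $\bar z$, with the following properties.*

*(i) The MPEC-LICQ holds at $\bar z$, and $\bar z$ is M-stationary but not B-stationary.*

*(ii) Along a subsequence, local minimizers of (1.4) converge to $\bar z$.*

*(iii) For all small $t$, the Scholtes relaxation of the same problem has no stationary point in a fixed neighborhood of $\bar z$.*

**Proof:** Let $d_k$ be the largest gain of the two relaxations. As before, we may number them so that $d_k$ is attained by $K_1$ and a fixed test $(\bar w,X,\ell)$, while $K_2$ satisfies (2.1) and (2.3) with $d_k>0$.

For $a\in[\sqrt{d_k}/2,1]$, let $\chi_k(a)$ be the largest $b\in[0,1]$ with $(a,b)\in K_2(\varepsilon_k)$. Uniformly for such $a$ and for $b\in[0,1]$, the two polynomials in (2.1) equal

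$$A_k(a,0)+b\big(a+O(d_k)\big)\qquad\text{and}\qquad B_k(a,0)-b\big(a+O(d_k)\big).$$

For large $k$, the first is nonnegative, and the second is nonnegative at $b=0$ and negative at $b=1$. Hence $\chi_k(a)=B_k(a,0)/(a+O(d_k))$. Let $c_k$ be the coefficient of $a$ in $B_k$. By (2.3), there is a constant $M>0$ such that

$$|\chi_k(a)-c_k|\le M\big(d_k^2/a+d_ka\big).\tag{3.6}$$

Fix $\Lambda\ge1$ with $\Lambda^2\ge40M$. Impose the test on pair 1, add the constraint $b_2\le1$, and set

$$f(z)=(1+\Lambda^2a_2)\,\ell(w_1)+\tfrac13a_2^3-b_2+\sum_{i>2}\|w_i\|^2.$$

At $\bar z=(\bar w,0,\dots,0)$, the MPEC-LICQ holds. The multipliers of pair 1 are the coefficients of $\ell$, those of pair 2 are $(0,-1)$, and the others vanish. Increasing $b_2$ is a feasible descent direction. This proves (i).

Minimize $f$ over the feasible points of (1.4) with $w_1\in X$, $|b_2|\le1$, and $a_2=\Lambda\tau\sqrt{d_k}$ for some $\tau\in[\frac12,2]$. For fixed $\tau$, the minimum is attained when $\ell(w_1)=-d_k$, $b_2=\chi_k(a_2)$, and $w_i=0$ for $i>2$. By (3.6), its value differs from

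$$-d_k-c_k+\Lambda^3d_k^{3/2}\big(\tfrac13\tau^3-\tau\big)$$

by at most $4M\Lambda d_k^{3/2}$. At both endpoints, $\frac13\tau^3-\tau$ exceeds its value at $\tau=1$ by at least $5/24$. Since $5\Lambda^2/24>8M$, the optimal $\tau$ is interior. Moreover, $b_2\to0$, and $w_1\to\bar w$ by (2.2). These points are therefore local minimizers of (1.4), and they tend to $\bar z$. This proves (ii).

Finally, consider a stationary point of the Scholtes relaxation with $b_2<1$. Stationarity in $b_2$ forces $a_2b_2=t$, with multiplier $1/a_2$. Stationarity in $a_2$ then gives

$$\Lambda^2\ell(w_1)=-\big(a_2^2+t/a_2^2\big)\le-2\sqrt t.$$

But feasibility implies $\ell(w_1)\ge-t$. No such point exists for $t<4/\Lambda^4$, which proves (iii). □

Thus upper level strict complementarity cannot be removed from [7, Corollary 3.3], even for cubic objectives and local minimizers. No other choice of two quadratic inequalities per pair changes this.

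In [7, Theorem 3.5], that condition is replaced by a uniform lower bound on the smallest eigenvalue of the Hessian of the Lagrangian of the relaxed problem. A variant of the last construction shows that this bound cannot be weakened to $-O(\varepsilon^{-\theta})$ for any fixed $\theta>0$, even for polynomial data.

**Theorem 3.4** *For every integer $r\ge3$, there is a problem (1.1) with two pairs, polynomial $f$ and affine constraint functions for which the following holds. The scheme (1.3) has local minimizers $z(\varepsilon)\to\bar z$, the MPEC-LICQ holds at $\bar z$, and $\bar z$ is not B-stationary. The smallest eigenvalue of the Hessian of the Lagrangian of the relaxed problem at $z(\varepsilon)$ is $-(1+o(1))\varepsilon^{-1/r}$.*

**Proof:** Impose $a_1=1$ and take

$$f(z)=(1+a_2)b_1+\frac{a_2^{r+1}}{r+1}-b_2.$$

The point $\bar z=(1,0,0,0)$ satisfies the MPEC-LICQ and is not B-stationary. Put $d=\varepsilon/(1+\varepsilon)$. For fixed $a_2=d^{1/r}\tau$ with $\tau\in[\frac12,2]$, the best feasible choices are $b_1=-d$ and $b_2=\varepsilon^2/a_2$. The resulting objective value is

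$$-d+d^{1+1/r}\Big(\frac{\tau^{r+1}}{r+1}-\tau+O(\varepsilon^{1-2/r})\Big).$$

The minimizing $\tau$ tends to $1$, so we obtain local minimizers $z(\varepsilon)\to\bar z$.

The active inequalities are $(a_1+\varepsilon)(b_1+\varepsilon)\ge\varepsilon^2$ and $a_2b_2\le\varepsilon^2$. Their multipliers are $(1+a_2)/(1+\varepsilon)$ and $1/a_2$. The Hessian of the Lagrangian is therefore $a_2^{-1}\nabla^2(a_2b_2)+O(1)$. Its smallest eigenvalue is $-a_2^{-1}+O(1)=-(1+o(1))\varepsilon^{-1/r}$. □

## 4 Concluding Remarks

Among pairwise schemes with quadratic inequalities, exactly one of the $3m$ constraints of Scholtes can be saved without losing local uniqueness. The reason is a separation of scales. The set $S_t$ displaces regular solutions by $O(t)$, while it agrees with the convex quadrant up to a distance of order $\sqrt t$. A short relaxation cannot separate these two scales. When two pairs have short relaxations, the displacement of one can expose the nonconvexity of the other.

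Our examples violate upper level strict complementarity. This is permitted by the uniqueness theorem of [11] and by the eigenvalue criterion of [7]. For the scheme (1.3) it is unavoidable, by Corollary 3.3 above and [7, Corollary 3.3].

Two questions remain open. For $D\ge3$ and different relaxations for different pairs, our results show only that the least total number of inequalities is $2m-1$ or $2m$. We also do not know the least number of quadratic inequalities when one inequality may couple several pairs.

## References

[1] C. Andradas, L. Bröcker, and J.M. Ruiz, Constructible Sets in Real Geometry, Springer, Berlin, 1996.

[2] T. Hoheisel, C. Kanzow, and A. Schwartz, *Improved convergence properties of the Lin-Fukushima-regularization method for mathematical programs with complementarity constraints*, Numerical Algebra, Control and Optimization, 1 (2011), 49–60.

[3] T. Hoheisel, C. Kanzow, and A. Schwartz, *Theoretical and numerical comparison of relaxation methods for mathematical programs with complementarity constraints*, Mathematical Programming, 137 (2013), 257–288.

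[4] C. Kanzow and A. Schwartz, *The price of inexactness: Convergence properties of relaxation methods for mathematical programs with complementarity constraints revisited*, Mathematics of Operations Research, 40 (2015), 253–275.

[5] S. Lämmel and V. Shikhman, *On stability of the Scholtes regularization for mathematical programs with complementarity constraints*, arXiv:2501.07383, 2025.

[6] S. Lämmel and V. Shikhman, *Solving mathematical programs with complementarity constraints by disjunctive regularizations*, arXiv:2605.29757, 2026.

[7] G.H. Lin and M. Fukushima, *A modified relaxation scheme for mathematical programs with complementarity constraints*, Annals of Operations Research, 133 (2005), 63–84. Citations refer to the manuscript of January 30, 2002.

[8] T. Motzkin, *Sur quelques propriétés caractéristiques des ensembles convexes*, Atti della Reale Accademia Nazionale dei Lincei, Rendiconti, 21 (1935), 562–567.

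[9] D. Ralph and S.J. Wright, *Some properties of regularization and penalization schemes for MPECs*, Optimization Methods and Software, 19 (2004), 527–556.

[10] R.T. Rockafellar and R.J.-B. Wets, Variational Analysis, Springer, Berlin, 1998.

[11] S. Scholtes, *Convergence properties of a regularization scheme for mathematical programs with complementarity constraints*, SIAM Journal on Optimization, 11 (2001), 918–936.
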